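\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Stability and growth in first-come first-served multiserver queues with service-dependent arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a multiclass first-come first-served queue with $s$ servers and phase-type service times whose Poisson arrival rates are an arbitrary function of the classes in service. For $s=1$, stability is governed by the spectral radius of a mean offspring matrix. For $s\ge2$ the branching property is lost and the order of the waiting line matters. We replace the matrix by an operator on quasimorphisms of the waiting line, whose growth rate defines a reproduction number $\rho$, and prove a Perron--Frobenius theorem when $\rho>1$. If all arrival rates are positive, the busy period has an exponential moment if and only if $\rho<1$, and the queue grows linearly if and only if $\rho>1$. Versions of both criteria hold for finite-state Markovian service facilities that forget their initial state. For rational data, $\max(\rho,1)$ is computable to any accuracy, and an algorithm identifies the regime whenever $\rho\ne1$. There is nevertheless no algebraic criterion: with two classes, two servers and exponential service, the region of positive recurrence is not semialgebraic. We do not classify recurrence at $\rho=1$.
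\end{abstract}
Keywords: Busy periods; multiserver queues; Perron--Frobenius theory; quasimorphisms; stability; state-dependent arrival rates.

\section{Introduction}

We consider a multiclass queue with several servers in which the jobs in service jointly determine the arrival rates. The single-server model is due to Ernst, Asmussen and Hasenbein~\cite{EAH}; see also Asmussen and Foss~\cite{AF}. There, each arrival is a child of the job in service, a busy period is a multitype Galton--Watson tree, and stability is governed by the spectral radius of the mean offspring matrix $\bfM$.

The applications proposed in~\cite{EAH} lose this structure when a second server is added. Suppose that customers decide whether to join by looking at who is being served, or that a client is silent while any server is working for it. The arrival rate is then no longer a sum over the jobs in service. Under first-come first-served (FCFS) scheduling it depends on which jobs stood near each other in line, and this in turn depends on which jobs were served together one generation earlier. Equations for the numbers of jobs in each class do not close.

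We are not aware of a criterion that covers this situation. The saturation rule (Baccelli and Foss~\cite{BF}; for multiserver jobs see Grosof et al.~\cite{GHS} and Baccelli et al.~\cite{BOMM}) takes the law of the input as given. Br\'azdil and Kiefer~\cite{BK} treat networks in which jobs reproduce independently. MacPhee and M\"uller~\cite{MM} let feedback depend on the configuration of the servers, but a controller chooses that configuration. In the random strings of Gairat et al.~\cite{GMMP,GMZ}, the changes at one end of a word depend on the letters near that end. Here the front of the line writes on the back. Deterministic systems of this type can simulate Turing machines (Wang~\cite{Wang}), and Gamarnik and Katz~\cite{GK} proved stability undecidable for a class of deterministic priority networks. It is therefore not clear in advance that an effective criterion exists.

We give one, in terms of a reproduction number $\rho$ defined by feeding the saturated system repeatedly with its own output. For any number of servers, phase-type service times and positive arrival rates, we prove the following.
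\begin{enumerate}
\item The busy period has an exponential moment if and only if $\rho<1$.
\item The queue grows linearly if and only if $\rho>1$. In that case its speed and the frequencies of all patterns of classes have deterministic limits.
\item For rational data, $\max(\rho,1)$ can be computed to any accuracy, and an algorithm determines the sign of $\rho-1$ whenever $\rho\neq 1$.
\item Already for two classes and two exponential servers, the region of positive recurrence is not semialgebraic. Thus no finite matrix with entries rational in the rates can play the role of $\bfM$.
\end{enumerate}
The first three statements come from theorems on general finite-state facilities that forget their initial state. We do not determine whether the queue is recurrent when $\rho=1$.

The main idea is to replace linear workloads by \emph{quasimorphisms}, that is, functions of the line that are additive under concatenation up to a bounded error. The notion comes from group theory (see Calegari~\cite{Cal}). A cut in the line leaves a single disturbed region after any number of generations. As a result, the mean offspring operator has essential spectral radius at most $1$, which is precisely the critical value for the queue. Passing from a two-norm inequality to a spectral statement is the method of Doeblin and Fortet (see Hennion~\cite{Hen}). Our positivity and martingale arguments follow Krein and Rutman~\cite{KR} and Kesten and Stigum~\cite{KS}. For letters that reproduce independently, pattern frequencies are known from the theory of random substitutions (see Gohlke and Spindeler~\cite{GS}). The closest computability result we know is Jeandel's theorem~\cite{Jea} on the maximal speed of one-tape Turing machines.

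Section~\ref{sec2} defines the model and $\rho$. Section~\ref{sec3} describes how one generation produces the next, and Section~\ref{sec4} contains the spectral theory. The criteria for stability and growth are proved in Section~\ref{sec5}. Section~\ref{sec6} treats computation and the two-server example, and Section~\ref{sec7} lists what remains open.

\section{The queueing model}\label{sec2}

There are $K$ classes of jobs. The waiting line is a finite word $w$ over $\{1,\dots,K\}$, with the oldest job first. We write $|w|$ for its length, $w_{\le i}$ for its first $i$ letters, $w_{>i}$ for the remaining letters and $\emptyset$ for the empty word. Let $Q(t)$ be the length of the line at time $t$.

\subsection{The multiserver queue}

There are $s$ identical servers, which take jobs in FCFS order. Service times are independent. Those of class $i$ have a phase-type distribution on $(0,\infty)$ with mean $1/\mu_i$; phases that cannot be visited are discarded. While the multiset of classes in service is $\bfx$, class $j$ jobs arrive at Poisson rate $\lambda_{\bfx j}\ge0$. For $s=1$ this is the Poisson model of~\cite{EAH} with phase-type service.

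\subsection{Service facilities}

Our proofs apply to a more general system. A \emph{facility} has a finite set of states, with a nonempty subset $H$ of \emph{ready} states. The state of the system is a pair $(e,w)$, where $e$ is the state of the facility. There are two kinds of moves.
\begin{itemize}
\item \emph{Timed moves.} At rate $q(e;e',v)$ the state $(e,w)$ becomes $(e',wv)$. Only finitely many of these rates are nonzero.
\item \emph{Admissions.} If $e\in H$ and $w=aw'$ for a letter $a$, the state instantly becomes $(e',w')$, where $e'$ is chosen with probability $p(e,a;e')$.
\end{itemize}
A \emph{step} consists of an admission and the timed moves, if any, that follow until the facility is ready again. Its \emph{output} is the word appended to the line. The \emph{run} on a word $w$ from $h\in H$ consists of $|w|$ consecutive steps admitting the letters of $w$. We make two assumptions throughout.
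\begin{itemize}
\item[(A1)] From every state, timed moves can lead to $H$. For some $s$, at most $s$ admissions can occur without an intervening timed move.
\item[(A2)] There are $m\ge1$ and $\delta\in(0,1]$ such that, for all $h,h'\in H$ and all words $u$ of length $m$, the final states of the runs on $u$ from $h$ and from $h'$ have laws at total variation distance at most $1-\delta$.
\end{itemize}

In the multiserver queue, the facility records the classes and phases of the jobs in service, and it is ready when a server is free. Assumption (A1) is clear. To check (A2) with $m=s$, fix a possible initial phase for each class, and order the jobs initially in service arbitrarily by age. With probability bounded away from zero, every admitted job starts in its fixed phase and only the oldest job in service ever changes phase or departs. The run then ends with the last $s-1$ letters of $u$ in service, in their fixed phases, whatever the initial state. The same argument allows feedback of completed jobs, bounded batches of arrivals, and positive service speeds that depend on the classes in service.

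By (A1) and finiteness, the output length and the duration of a step have a uniformly bounded exponential moment. Let $b\ge1$ be an upper bound for both means. Let $N(t)$ count the admissions in $[0,t]$, and let $\bar q$ be the largest total rate of timed moves. For every stopping time $\sigma$, (A1) gives
\begin{equation}\label{eq:N}
N(t)=O(t)\ \text{ a.s. as } t\to\infty,\qquad \Exp N(\sigma)\le s(1+\bar q\,\Exp\sigma).
\end{equation}
Initial states are taken to be of the form $(h,w)$ with $h\in H$, since such a state is always reached.

\subsection{The reproduction number}

Let $T_hw$ be the total output and $\Theta_h(w)$ the duration of the run on $w$ from $h$. Fix $h_0\in H$, put $T=T_{h_0}$, and let $T^n$ denote $n$ successive applications of $T$ with independent randomness. Define
\[
Pf(w)=\Exp f(Tw),\qquad \ell(w)=|w|,\qquad \tau(w)=\Exp\,\Theta_{h_0}(w).
\]
We call $P$ the \emph{mean offspring operator}. The \emph{reproduction number} $\rho$ is given by
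\begin{equation}\label{eq:rho}
r_n=\limsup_{|w|\to\infty}\frac{\Exp|T^nw|}{|w|},\qquad
\rho=\lim_{n\to\infty}r_n^{1/n}=\inf_{n\ge1}r_n^{1/n}.
\end{equation}
Clearly $r_n\le b^n$. We shall see that $r_{n+k}\le r_nr_k$, which justifies \eqref{eq:rho}, and that $r_n$ does not depend on $h_0$. We write $\rho_+=\max(\rho,1)$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Generation dynamics}\label{sec3}

\subsection{Quasimorphisms}

For a complex function $f$ on words, set
\[
D(f)=\sup_{u,v}|f(uv)-f(u)-f(v)|,\qquad [f]=\limsup_{|w|\to\infty}\frac{|f(w)|}{|w|}.
\]
Let $\cB$ be the space of functions with $D(f)<\infty$, and put $\|f\|=[f]+D(f)$. The $k$-fold repetition $w^k$ satisfies $|f(w^k)-kf(w)|\le(k-1)D(f)$. Letting $k\to\infty$ gives
\begin{equation}\label{eq:lin}
|f(w)|\le[f]\,|w|+D(f).
\end{equation}
In the same way, a real $f\in\cB$ with $\liminf f/\ell\ge a$ satisfies $f\ge a\ell-D(f)$. Here and below, limits of such ratios are taken as $|w|\to\infty$. Using \eqref{eq:lin} in one direction, and cutting long words into blocks of length $L$ in the other, we get
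\begin{equation}\label{eq:block}
\Bigl|\,[f]-\max_{|u|=L}|f(u)|/L\,\Bigr|\le D(f)/L.
\end{equation}
By \eqref{eq:lin}, $\|\cdot\|$ is a norm and Cauchy sequences converge pointwise. Both \eqref{eq:lin} and the bound defining $D$ pass to pointwise limits, so $\cB$ is a Banach space. Note that $f\in\cB$ is bounded if and only if $[f]=0$.

Put $\kappa=bm/\delta$ and $\kappa_n=2\kappa(1+b+\dots+b^{n-1})$.

\begin{lemma}\label{lem:couple}
{\rm(i)} Two runs on the same word from any two ready states can be coupled so that they coincide after a random number $\nu$ of steps. In each run, the first $\nu$ steps have mean output length and mean duration at most $\kappa$.

{\rm(ii)} For all words $u,v$ and all $n$ there are random words $U,X,X',Y$ such that $U$, $X'Y$ and $UXY$ have the laws of $T^nu$, $T^nv$ and $T^n(uv)$, respectively, and $\Exp(|X|+|X'|)\le\kappa_n$.
\end{lemma}

\begin{proof}
(i) Cut the word into blocks of $m$ letters, the last possibly shorter. As long as the two states differ, couple the runs on each full block so that the final states agree with probability at least $\delta$. On a short block use any coupling. Once the states agree, use the same randomness in both runs. Let $\nu$ be the number of letters in the blocks begun before agreement. The mean number of these blocks is at most $1/\delta$. Given the past, each has mean output length and mean duration at most $bm$.

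(ii) We use induction, starting from $(u,\emptyset,\emptyset,v)$ for $n=0$. Given $(U,X,X',Y)$, run one copy of the facility from $h_0$ on $UX$ and another from $h_0$ on $X'$. Continue both on $Y$, coupled as in (i). The new $U$ is the output on $U$. The new $Y$ is the common output after the first $\nu$ steps on $Y$. The new $X$ and $X'$ are the remaining parts of the two outputs, and their mean total length is at most $b\kappa_n+2\kappa=\kappa_{n+1}$.
\end{proof}

The essential feature of the next lemma is that the coefficient $5$ does not depend on $n$.

\begin{lemma}\label{lem:DF}
The operator $P$ is bounded on $\cB$, and
\begin{equation}\label{eq:DF}
[P^nf]\le r_n[f],\qquad D(P^nf)\le5D(f)+\kappa_n[f].
\end{equation}
Moreover $\tau\in\cB$, and for all $h\in H$ and all $w$,
\begin{equation}\label{eq:forget}
|\Exp f(T_hw)-Pf(w)|\le C\|f\|,\qquad|\Exp\,\Theta_h(w)-\tau(w)|\le\kappa.
\end{equation}
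\end{lemma}

\begin{proof}
By \eqref{eq:lin}, $|P^nf|\le[f]P^n\ell+D(f)$, which gives the first bound. For any four words,
\begin{align*}
|f(UXY)-f(U)-f(X'Y)|&\le3D(f)+|f(X)|+|f(X')|\\
&\le5D(f)+[f](|X|+|X'|).
\end{align*}
Taking expectations in Lemma~\ref{lem:couple}(ii) gives the second bound. Similarly, $|f(XY)-f(X'Y)|\le4D(f)+[f](|X|+|X'|)$, and Lemma~\ref{lem:couple}(i) gives \eqref{eq:forget}. Conditioning the run on $uv$ on its state after $u$ now shows that $D(\tau)\le\kappa$.
\end{proof}

Since $r_n=[P^n\ell]$, \eqref{eq:DF} gives $r_{n+k}\le r_nr_k$. By \eqref{eq:forget}, a change of $h_0$ alters $Pf$ by a bounded function. As $P$ preserves boundedness, $r_n$ is unaffected.

\begin{remark}
Two known criteria are special cases. Consider the multiserver queue, and suppose first that $\lambda_{\bfx j}=\sum_{i\in\bfx}\lambda_{ij}$ whenever all servers are busy. This always holds if $s=1$. Let $\bfM=(\lambda_{ij}/\mu_i)$ and $f_a(w)=\sum_i a_{w_i}$ for $a\in\mathbb R^K$. The service left unfinished by a run has bounded mean, so $Pf_a-f_{\bfM a}$ is bounded. Hence $r_n$ is the largest row sum of $\bfM^n$, and $\rho$ is the spectral radius of $\bfM$, as in~\cite{EAH}.

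Suppose instead that the arrival rates do not depend on $\bfx$ and have sum $\lambda>0$. Given its length, $Tw$ then has i.i.d.\ letters. Let $\bar\tau$ be the long-run time per job of the saturated system with this input. Then $P\ell=\lambda\tau$, and $P\tau-\lambda\bar\tau\tau$ is bounded. Thus $\rho=\lambda\bar\tau$, which is the load in the saturation rule.
\end{remark}

\subsection{Fluctuations}

\begin{lemma}\label{lem:conc}
Let $U_i$ and $\Theta_i$ be the output and the duration of the first $i$ steps of the run on $w$ from $h$. For $f\in\cB$,
\begin{align*}
\Exp\max_{i\le|w|}|f(U_i)-Pf(w_{\le i})|^2&\le C\|f\|^2(|w|+1),\\
\Exp\max_{i\le|w|}|\Theta_i-\tau(w_{\le i})|^2&\le C(|w|+1).
\end{align*}
\end{lemma}

\begin{proof}
Let $g_i$ be the conditional mean of $f(U_{|w|})$ given the first $i$ steps. By Lemma~\ref{lem:DF}, with deterministic error bounds,
\begin{align*}
g_i&=f(U_i)+Pf(w_{>i})+O(\|f\|)\\
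&=f(U_i)-Pf(w_{\le i})+Pf(w)+O(\|f\|).
\end{align*}
Thus $f(U_i)-Pf(w_{\le i})=g_i-g_0+O(\|f\|)$. It also follows that $|g_i-g_{i-1}|\le C\|f\|(1+|U_i|-|U_{i-1}|)$. The increments of the martingale $(g_i)$ therefore have second moments at most $C\|f\|^2$, and Doob's inequality gives the first claim. The second follows in the same way, with $\Theta_i$ and $\tau$ in place of $f(U_i)$ and $Pf$.
\end{proof}

We now return to the queue, started from $(h,w)$. Let $\sigma_L$ be the first instant at which the facility is ready and fewer than $L$ jobs are waiting. States that are left instantly count in this definition.

Let $W_0=w$, and let $W_{k+1}$ be the output of the steps that admit $W_k$. We call $W_k$ the $k$th \emph{generation} and put $Z_k=|W_k|$. If one generation is empty, all later ones are defined to be empty. By FCFS, the line at the end of the run on $W_k$ is exactly $W_{k+1}$. The generations therefore describe the queue up to time $\sigma_1$, and $\sigma_1=\infty$ a.s.\ when none of them is empty.

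Put $\Delta_k(f)=f(W_{k+1})-Pf(W_k)$. A telescoping sum gives
\begin{equation}\label{eq:tele}
f(W_k)=P^kf(w)+\sum_{j<k}\Delta_j(P^{k-1-j}f).
\end{equation}
By \eqref{eq:forget} we have $|\Exp\Delta_j(f)|\le C\|f\|$, and so
\begin{equation}\label{eq:mean}
|\Exp Z_k-P^k\ell(w)|\le C\sum_{j<k}\|P^j\ell\|.
\end{equation}

\section{Perron--Frobenius results}\label{sec4}

We first approximate the powers of $P$ by operators of finite rank. Set $L_n=\lceil b^n+\kappa_n\rceil$ and $d_n=K+K^2+\dots+K^{L_n}$.

\begin{lemma}\label{lem:rank}
For each $n\ge1$, $P^n$ is the sum of an operator of norm at most $11$ and an operator of rank at most $d_n$.
\end{lemma}

\begin{proof}
Let $L=L_n$ and
\[
\Pi f(w)=\frac1L\sum_I f(w_I).
\]
Here $I$ ranges over the intervals of $L$ consecutive integers that meet $\{1,\dots,|w|\}$, and $w_I$ consists of the letters of $w$ with positions in $I$. The function $\Pi f$ depends only on the values of $f$ at nonempty words of length at most $L$. Hence $\Pi$ has rank at most $d_n$.

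In $\Pi f(uv)-\Pi f(u)-\Pi f(v)$, all terms cancel except those from the at most $L-1$ intervals that straddle the cut. Each of these contributes at most $D(f)/L$ in absolute value. Hence $D(\Pi f)\le D(f)$.

Grouping the intervals by their left endpoints modulo $L$ gives $L$ partitions of $w$, each into at most $|w|/L+2$ pieces. Hence $|f(w)-\Pi f(w)|\le(|w|/L+1)D(f)$.

It follows that $g=f-\Pi f$ satisfies $[g]\le D(f)/L$ and $D(g)\le2D(f)$. By \eqref{eq:DF},
\[
\|P^ng\|\le(r_n+\kappa_n)[g]+5D(g)\le11D(f).
\]
The required decomposition is $P^n=P^n(I-\Pi)+P^n\Pi$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $y>0$ and $V_n=\sum_{k<n}y^{-k}P^k\ell$. If $\sup_n[V_n]<\infty$, then $\rho<y$.
\end{lemma}

\begin{proof}
Let $a=\sup_n[V_n]$, so that $V_n\le a\ell+D(V_n)$. Since $P$ is positive and fixes constants,
\[
ny^{-(n-1)}P^{n-1}\ell\le\sum_{j<n}y^{-j}P^jV_n\le aV_n+D(V_n)\sum_{j<n}y^{-j}.
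\]
Thus $r_{n-1}\le a^2y^{n-1}/n$. This is less than $y^{n-1}$ for large $n$, and \eqref{eq:rho} applies.
\end{proof}

\begin{theorem}\label{thm:PF}
Under {\rm(A1)} and {\rm(A2)}, the spectral radius of $P$ on $\cB$ is $\rho_+$. The spectrum in $\{|z|>1\}$ consists of isolated eigenvalues of finite algebraic multiplicity. If $\rho>1$, there is $\varphi\in\cB$ with
\[
\varphi\ge0,\qquad[\varphi]>0,\qquad P\varphi=\rho\varphi.
\]
\end{theorem}

\begin{proof}
Since $P1=1$ and $\|P^n\|\ge r_n$, the spectral radius is at least $\rho_+$. The inequalities \eqref{eq:DF} form a triangular system with diagonal entries $r_n$ and $5$. Iterating them shows that $P^n$ has spectral radius at most $\max(r_n,5)$. Taking $n$th roots and letting $n\to\infty$ proves the first claim.

We use the following standard fact (Nussbaum~\cite{Nus}). If $P^n$ is the sum of a compact operator and an operator of norm at most $y^n$, then the spectrum of $P$ in $\{|z|>y\}$ consists of isolated eigenvalues of finite algebraic multiplicity, and these are poles of the resolvent. By Lemma~\ref{lem:rank} we may take $y=11^{1/n}$ for every $n$. This proves the second claim.

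Let $\rho>1$. For real $z>\rho$, the series $(z-P)^{-1}\ell=\sum_kz^{-k-1}P^k\ell$ has nonnegative terms. If its norm stayed bounded as $z\downarrow\rho$, Lemma~\ref{lem:sum} with $y=\rho$ would give $\rho<\rho$. It therefore has a pole at $\rho$, of order $j\ge1$ say. The limit
\[
\varphi=\lim_{z\downarrow\rho}(z-\rho)^j(z-P)^{-1}\ell
\]
is nonzero and nonnegative, and $P\varphi=\rho\varphi$. It cannot be bounded, because $P$ does not increase the supremum norm. Hence $[\varphi]>0$.
\end{proof}

\section{Stability results}\label{sec5}

We begin with the subcritical case.

\begin{theorem}\label{thm:stable}
Under {\rm(A1)} and {\rm(A2)}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\rho<1$.
\item[\rm(b)] There are $L,C$ and $\eta>0$ such that $\Exp_{h,w}\e^{\eta\sigma_L}\le C^{|w|+1}$ for all $(h,w)$.
\item[\rm(c)] There are $L,C$ such that $\Exp_{h,w}\sigma_L\le C(|w|+1)$ for all $(h,w)$.
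\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Choose $n$ with $r_n<1$ and put $V=\sum_{k<n}P^k\ell\ge0$. Then
\[
PV-V=P^n\ell-\ell\le-(1-r_n)\ell+\kappa_n.
\]
Suppose that the state is $(h,uw')$ with $|u|=L$. After $L$ steps the line is $w'\,T_hu$, so $V$ has increased by at most
\[
\Delta=V(T_hu)-V(u)+2D(V).
\]
By \eqref{eq:forget}, $\Exp\Delta\le-(1-r_n)L+C$, where $C$ does not depend on $L$. Fix $L$ so that $\Exp\Delta\le-2$, and put $\epsilon=1/(bL)$. The variable $\Delta+\epsilon\Theta_h(u)$ has negative mean and an exponential moment, and it has only finitely many possible laws. Hence, for some $\eta>0$,
\[
\Exp\exp\{\eta(\Delta+\epsilon\Theta_h(u))\}\le1\qquad\text{for all } h\in H,\ |u|=L.
\]
Sample the process every $L$ steps, and stop at the first sample with fewer than $L$ waiting jobs. Along these samples, $\exp\{\eta V(\text{line})+\eta\epsilon t\}$ is a supermartingale. The stopping time is at least $\sigma_L$, so Fatou's lemma gives $\Exp_{h,w}\e^{\eta\epsilon\sigma_L}\le\e^{\eta V(w)}$. With \eqref{eq:lin} this proves (b). Jensen's inequality shows that (b) implies (c).

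Assume (c). By \eqref{eq:N}, the mean number of admissions before $\sigma_L$ is at most $C(|w|+1)$. Any other job of $W_0,\dots,W_{n-1}$ lies in the first $n$ generations of the process restarted at $\sigma_L$. That process starts with fewer than $L$ waiting jobs. Hence
\[
\sum_{k<n}\Exp Z_k\le C(|w|+1)+Lnb^n.
\]
Divide by $|w|$, let $|w|\to\infty$ and use \eqref{eq:mean}. This gives $[\sum_{k<n}P^k\ell]\le C$ for every $n$, and Lemma~\ref{lem:sum} yields (a).
\end{proof}

\subsection{Linear growth}

For every $r>\rho_+$, Theorem~\ref{thm:PF} and \eqref{eq:mean} give
\begin{equation}\label{eq:EZ}
\Exp Z_k\le C_r\,r^k(|w|+1).
\end{equation}
When $\rho>1$, Theorem~\ref{thm:PF} also gives a decomposition $\cB=\cE\oplus\cE'$ into closed $P$-invariant subspaces. The space $\cE$ is finite-dimensional and contains $\varphi$, and all eigenvalues of $P$ on $\cE$ have modulus $\rho$. On $\cE'$ the spectral radius is less than $\rho$. Fix $\gamma<\rho$ larger than both this spectral radius and $\sqrt\rho$.

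Let $R_k(f)$ and $R_k'$ denote the two maximal deviations in Lemma~\ref{lem:conc} for the run on $W_k$. In particular $|\Delta_k(f)|\le R_k(f)$.

\begin{lemma}\label{lem:super}
Let $\rho>1$ and $f\in\cB$. Almost surely $R_k(f)+R_k'=o(\rho^k)$. If $f\in\cE'$, then also $f(W_k)=o(\rho^k)$ a.s. The limit $\zeta=\lim_k\rho^{-k}\varphi(W_k)$ exists a.s.\ and is finite, and
\begin{equation}\label{eq:surv}
\varphi(w)\,\Prob_{h,w}(\zeta=0)\le C\sqrt{|w|+1}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:conc} and \eqref{eq:EZ} with $r=\gamma^2$ give
\[
\Exp R_k(f)\le C\|f\|\gamma^k\sqrt{|w|+1},
\]
and similarly for $R_k'$. Hence $\sum_k\rho^{-k}(R_k(f)+R_k')$ has finite mean, which proves the first claim. For $f\in\cE'$ we have $\|P^jf\|=O(\gamma^j)$, so \eqref{eq:tele} gives $\Exp|f(W_k)|=O(k\gamma^k)$. This proves the second claim. Finally, the increments of $\rho^{-k}\varphi(W_k)$ are $\rho^{-k-1}\Delta_k(\varphi)$. They are absolutely summable, and $\Exp|\zeta-\varphi(w)|\le C\sqrt{|w|+1}$. This implies \eqref{eq:surv}.
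\end{proof}

The next theorem requires no irreducibility assumption.

\begin{theorem}\label{thm:growth}
Assume {\rm(A1)} and {\rm(A2)}. If $\rho\le1$, then $\liminf_{t\to\infty}Q(t)/t=0$ a.s.\ from every initial state. If $\rho>1$, there are initial states from which $\liminf_{t\to\infty}Q(t)/t>0$ with probability arbitrarily close to $1$.
\end{theorem}

\begin{proof}
Let $t_k$ be the time at which the run on $W_k$ begins, and put $S_k=\sum_{j<k}Z_j$. Constants in pathwise estimates may be random.

Let $\rho\le1$, and suppose that $\liminf Q(t)/t>0$ with positive probability. On this event the line is nonempty from some time on. By the Markov property at admissions, there is an initial state from which, with positive probability, both $\sigma_1=\infty$ and $\liminf Q(t)/t>0$. On the latter event $t_k\to\infty$, $Z_k\ge Q(t_k)$ and $S_k\le N(t_k)=O(t_k)$. Hence $Z_k\ge cS_k$ for large $k$, and $S_k$ grows exponentially. However, \eqref{eq:EZ} and the Borel--Cantelli lemma show that a.s.\ $S_k=O(r^k)$ for every $r>1$. This is a contradiction.

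Let $\rho>1$. Since $[\varphi]>0$, \eqref{eq:surv} lets us choose $w$ with $\Prob(\zeta>0)$ arbitrarily close to $1$. We work on $\{\zeta>0\}$. There $Z_k\ge c\rho^k$, and no generation is empty.

Let $\Lambda_k$ be the functional $f\mapsto f(W_k)$ on $\cE$. Applying Lemma~\ref{lem:super} to a basis of $\cE$ gives $\Lambda_{k+1}=\Lambda_kP+o(\rho^k)$. The inverse of $P$ on $\cE$ has spectral radius $1/\rho<1/\gamma$, so the dual of $\cE$ has a norm with $|\Lambda P|\ge\gamma|\Lambda|$ for all $\Lambda$. Since $\varphi\in\cE$, we have $|\Lambda_k|\ge c\rho^k$ for large $k$. Therefore
\[
|\Lambda_{k+1}|\ge(\gamma-o(1))|\Lambda_k|.
\]
By \eqref{eq:lin}, $|\Lambda_k|=O(Z_k)$. Conversely, splitting $\ell$ along $\cE\oplus\cE'$ gives $Z_k\le C|\Lambda_k|+o(\rho^k)=O(|\Lambda_k|)$. As $\gamma>1$, we conclude that
\[
S_{k+1}=O(Z_k),\qquad\text{and in particular}\qquad Z_{k+1}\ge cZ_k.
\]
Next, $t_{k+1}-t_k\le bZ_k+R_k'=O(Z_k)$, so $t_{k+1}=O(Z_k)$.

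During the $i$th step of the run on $W_k$, we have $Q(t)\ge Z_k-i+|U_{i-1}|$, in the notation of Lemma~\ref{lem:conc}. Also
\[
Z_{k+1}-|U_{i-1}|\le b(Z_k-i+1)+2R_k(\ell).
\]
Since $b\ge1$, these inequalities give $bQ(t)\ge Z_{k+1}-b-2R_k(\ell)$ on $[t_k,t_{k+1})$. The right-hand side is at least $cZ_k-o(Z_k)$, while $t=O(Z_k)$. Hence $\liminf Q(t)/t>0$.
\end{proof}

\subsection{The primitive case}

For a nonempty word $u$, let $n_u(w)$ count the occurrences of $u$ as a block of consecutive letters in $w$. Then $n_u\in\cB$. We call the facility \emph{primitive} if for every $u$ there is $k$ such that $\liminf P^kn_u/\ell>0$. The multiserver queue with positive arrival rates is primitive, with $k=1$. Indeed, each step of a run after the first $s-1$ has output $u$ with probability bounded away from zero.

\begin{theorem}\label{thm:prim}
Assume {\rm(A1)} and {\rm(A2)}, and let the facility be primitive with $\rho>1$. Then $\liminf\varphi/\ell>0$. After scaling $\varphi$, there is a bounded linear functional $\pi$ on $\cB$ with $\pi(\ell)=1$ and
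\begin{equation}\label{eq:gap}
\|\rho^{-n}P^nf-\pi(f)\varphi\|\le C(\gamma/\rho)^n\|f\|.
\end{equation}
From every initial state, a.s.\ on the event that $Q$ is unbounded,
\begin{equation}\label{eq:speed}
\lim_{t\to\infty}\frac{Q(t)}t=\frac{\rho-1}{\pi(\tau)}\in(0,\infty),
\end{equation}
and each word $u$ has limiting frequency $\pi(n_u)$ in the sequence of admitted jobs.
\end{theorem}

\begin{proof}
\emph{Positivity.} We claim that if $f\in\cB$ is real, $\liminf f/\ell\ge0$ and $[f]>0$, then $\liminf P^kf/\ell>0$ for some $k$. After adding a constant we may assume $f\ge0$. Choose a nonempty $u$ with $f(u)\ge2D(f)+1$. A word $w$ containing $j$ disjoint copies of $u$ splits into $2j+1$ pieces, so $f(w)\ge jf(u)-2jD(f)\ge j$. Hence $f\ge n_u/|u|$, and primitivity proves the claim.

Applying the claim to $\varphi$ gives $\varphi\ge c\ell-C$. Applying $P^n$ to this inequality gives $r_n=O(\rho^n)$.

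\emph{Simplicity.} Put $\hat P=P/\rho$. The seminorm $[\,\cdot\,]$ is a norm on $\cE$. Otherwise its null space, which is invariant, would contain a bounded eigenfunction with eigenvalue of modulus $\rho>1$. By \eqref{eq:DF}, the powers of $\hat P$ on $\cE$ are therefore bounded. Its eigenvalues have modulus $1$, so it is diagonalizable, and $\hat P^{n_j}\to I$ on $\cE$ along some sequence $n_j\to\infty$.

The space $\cE$ is spanned by real functions. For real $f\in\cE$, let $a=\limsup f/\varphi$ and $g=a\varphi-f$. Then $g\in\cE$ and $\liminf g/\varphi=0$. If $g\ne0$, the claim gives $\hat P^kg\ge\epsilon\varphi-C$ for some $k$ and $\epsilon>0$. Applying $\hat P^{n_j-k}$ and letting $j\to\infty$ gives $g\ge\epsilon\varphi$, a contradiction.

Thus $\cE$ is spanned by $\varphi$. Writing the projection onto $\cE$ as $f\mapsto\pi(f)\varphi$, we obtain \eqref{eq:gap} and $\pi(Pf)=\rho\pi(f)$. Applying $\hat P^n$ to $\varphi\le[\varphi]\ell+D(\varphi)$ shows that $\pi(\ell)>0$. We scale $\varphi$ so that $\pi(\ell)=1$.

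\emph{Limits on $\{\zeta>0\}$.} Since $\ell-\varphi\in\cE'$, Lemma~\ref{lem:super} gives $Z_k\sim\zeta\rho^k$. For $f\in\cB$ put
\[
\omega(f)=\limsup_{k\to\infty}\rho^{-k}\max_{i\le Z_k}|f((W_k)_{\le i})|.
\]
By \eqref{eq:lin}, $\omega(f)\le[f]\zeta$. A prefix of $W_{k+1}$ consists of the output on a prefix of $W_k$, followed by part of the output of one step. That part has length at most $b+2R_k(\ell)=o(\rho^k)$. Lemma~\ref{lem:super} therefore gives $\omega(f)\le\omega(\hat Pf)$ a.s. Iterating, we get $\omega(f)\le[\hat P^nf]\zeta$ for every $n$. Hence $\omega(f)=0$ a.s.\ whenever $\pi(f)=0$.

Let $x_i$ be the word formed by the first $i$ admitted jobs. It equals $W_0\cdots W_{k-1}$ followed by a prefix of $W_k$, where $i$ is of order $\rho^k$. Applying the last conclusion to $f-\pi(f)\ell$ gives
\[
f(x_i)=\pi(f)\,i+o(i)\quad\text{a.s., for each } f\in\cB.
\]
The choice $f=n_u$ gives the frequencies. By Lemma~\ref{lem:super}, the first $i$ steps produce $P\ell(x_i)+o(i)=\rho i+o(i)$ jobs and take time $\tau(x_i)+o(i)=\pi(\tau)i+o(i)$. By \eqref{eq:N}, $\pi(\tau)>0$. This proves \eqref{eq:speed} on $\{\zeta>0\}$.

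\emph{Arbitrary initial states.} Let $G$ be the event that all the asserted limits hold. It is invariant under time shifts. By \eqref{eq:surv} and $\varphi\ge c\ell-C$, we have $\Prob_{h,w}(G)\ge1/2$ for all sufficiently long $w$. If $Q$ is unbounded, such states occur just before infinitely many admissions. L\'evy's zero-one law now shows that $G$ holds a.s.\ on this event.
\end{proof}

\subsection{Busy periods}

In the multiserver queue, let $B$ be the time from an arrival at an empty system until the system is empty again.

\begin{corollary}\label{cor:main}
Consider the FCFS multiserver queue with phase-type service times and all $\lambda_{\bfx j}>0$.
\begin{itemize}
\item[\rm(i)] $\Exp\e^{\eta B}<\infty$ for some $\eta>0$ if and only if $\rho<1$. In this case the queue is positive recurrent.
\item[\rm(ii)] If $\rho\le1$, then $\liminf Q(t)/t=0$ a.s.
\item[\rm(iii)] If $\rho>1$, the queue is transient, and the limits in Theorem~\ref{thm:prim} hold a.s.\ from every initial state.
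\end{itemize}
\end{corollary}

\begin{proof}
Part (ii) is contained in Theorem~\ref{thm:growth}. The chain is irreducible and has infinitely many states, so $Q$ is a.s.\ unbounded. Part (iii) then follows from Theorem~\ref{thm:prim}.

Let $\rho<1$, and take $L\ge2$ as in Theorem~\ref{thm:stable}(b). By Jensen's inequality, decreasing $\eta$ makes the constant $C$ there as close to $1$ as we wish. From a state $(h,w)$ with $|w|<L$, define a cycle by waiting one unit of time and then waiting until such a state occurs again. The cycle length has a uniformly bounded exponential moment. With probability at least some $c>0$, the system empties during the first unit of time. For small $\eta$, the mean of $\exp(\eta\times\text{cycle length})$ restricted to the complementary event is thus at most $1-c/2$. Summing over the number of cycles gives $\Exp\e^{\eta B}<\infty$.

Conversely, let $\Exp\e^{\eta B}<\infty$, and let $e$ be a facility state with all servers busy. A busy period visits $(e,w)$ with probability at least $c^{|w|+1}$: it can reach $(e,\emptyset)$, and the next $|w|$ moves can be the arrivals of $w$. By the Markov property and Jensen's inequality, the mean emptying time from $(e,w)$ is at most $C(|w|+1)$. Every state $(h,w)$ with $|w|\ge s$ instantly becomes a state of this kind. So Theorem~\ref{thm:stable}(c) holds with $L=s$, and $\rho<1$.
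\end{proof}

\section{Locating the threshold}\label{sec6}

\subsection{Computability}

Formula \eqref{eq:rho} bounds $\rho$ only from above. Lemma~\ref{lem:rank} leads to matching lower bounds on $\rho_+$. This is in the spirit of the spectral approximation theory of Keller and Liverani~\cite{KL}, but a classical determinant argument suffices here.

\begin{lemma}\label{lem:det}
Let $A=A_0+A_1$ be an operator on a complex Banach space with spectral radius at most $1$. Suppose that $\|A_0\|\le1$, $\|A_1\|\le L$ and $A_1$ has rank at most $d$, where $d\geq 1$. Then $\|A^k\|\le2^{d+1}(1+L)^{3d}4^k$ for all $k$.
\end{lemma}

\begin{proof}
For $|z|\le1/2$, put $G(z)=zA_1(I-zA_0)^{-1}$. Then $\|G(z)\|\le L$ and
\[
I-zA=(I-G(z))(I-zA_0).
\]
The restriction $S(z)$ of $I-G(z)$ to the range of $A_1$ is invertible. Its determinant is analytic, equals $1$ at $z=0$, and has modulus at most $(1+L)^d$. Apply Harnack's inequality to the nonnegative harmonic function $d\log(1+L)-\log|\det S(z)|$. It gives $|\det S(z)|\ge(1+L)^{-2d}$ for $|z|=1/4$.

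By the Cayley--Hamilton theorem, $\|S^{-1}\|\le2^d(1+L)^{d-1}/|\det S|$. Since $(I-G)^{-1}=I+S^{-1}G$, we obtain $\|(I-zA)^{-1}\|\le2^{d+1}(1+L)^{3d}$ for $|z|=1/4$. Cauchy's estimate for the Taylor coefficients gives the result.
\end{proof}

\begin{theorem}\label{thm:comp}
Assume {\rm(A1)} and {\rm(A2)}, and put $\Gamma_n=2^{d_n+1}(1+L_n)^{3d_n}$. For all $n,k\ge1$,
\begin{equation}\label{eq:sandwich}
\rho_+\le\max(1,r_{nk})^{1/(nk)}\le44^{1/n}\,\Gamma_n^{1/(nk)}\rho_+.
\end{equation}
For facilities with rational rates and admission probabilities, there is an algorithm that computes $\rho_+$ to any prescribed accuracy. There is also an algorithm that halts exactly when $\rho\ne1$ and then reports the sign of $\rho-1$. In the multiserver queue, $\rho_+$ is continuous in the arrival rates.
\end{theorem}

\begin{proof}
By \eqref{eq:DF}, $\|P^n\|\le L_n+5$, and $L_n\ge3$. Lemma~\ref{lem:rank} therefore allows us to apply Lemma~\ref{lem:det} to $A=P^n/(11\rho_+^n)$, with $L=L_n$ and $d=d_n$. It gives $r_{nk}\le\|P^{nk}\|\le\Gamma_n(44\rho_+^n)^k$. Together with \eqref{eq:rho}, this proves \eqref{eq:sandwich}.

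By \eqref{eq:block}, $r_j$ is within $\kappa_j/L$ of $a_{j,L}=\max_{|u|=L}P^j\ell(u)/L$. To compute $P^j\ell(u)$, place $j$ copies of the facility in series and feed $u$ to the first. Always move the last copy that is either not ready or has input waiting. The buffers between the copies then have bounded length. Thus $P^j\ell(u)$ is the mean total reward of a finite absorbing Markov chain, and it is found by solving a nonsingular linear system.

The constant $b$ is found by linear algebra as well, and $m,\delta$ by trying $m=1,2,\dots$ in turn. Choosing $n$, then $k$, then $L$ large, we approximate $\rho_+$ by $\max(1,a_{nk,L})^{1/(nk)}$. The error bound is explicit in $K,b,m,\delta$.

If $\rho>1$, these approximations eventually certify it. On the other hand, $\rho<1$ if and only if $a_{j,L}+\kappa_j/L<1$ for some $j,L$. The second algorithm runs both searches. Finally, in the multiserver queue each $a_{j,L}$ is continuous in the arrival rates, and $b,m,\delta$ can be chosen locally uniformly. So $\rho_+$ is a locally uniform limit of continuous functions.
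\end{proof}

The constants in \eqref{eq:sandwich} are far too large for numerical use. In the setting of Theorem~\ref{thm:prim}, however, \eqref{eq:gap} shows that $\Exp|T^{n+1}w|/\Exp|T^nw|\to\rho$ geometrically fast for any one sufficiently long word $w$.

For general facilities, there is an obstruction to classifying the critical case. The proof is a version of the classical simulation by lag systems~\cite{Wang}.

\begin{proposition}\label{prop:undec}
Among facilities satisfying {\rm(A1)}, {\rm(A2)} and $\rho=1$, it is undecidable whether $\sigma_1<\infty$ a.s.\ from a given initial state.
\end{proposition}

\begin{proof}
Encode a Turing machine on a blank tape as a cellular automaton with a three-cell rule $g$, blank symbol $\square$ and one initial nonblank cell $a_*$. Let $g$ write a special symbol $\dagger$ in place of the head when the machine halts. The classes are the cell symbols, $\dagger$ and a marker $\#$.

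The facility is one exponential server that remembers the last three classes served. Suppose it completes $a$ after $a_3,a_2,a_1$, with $a_1$ the most recent. If $\dagger\in\{a_2,a_1,a\}$, it appends nothing. Otherwise, if $a_3=\dagger$, it appends $\dagger$. In all other cases it appends $g(a_2,a_1,a)$, reading $\#$ as $\square$, followed by $\square\#$ if $a=\#$. Assumption (A2) holds with $m=3$. Markers never multiply, so $r_n\le2n+1$. Blank words reproduce themselves, so $r_n\ge1$. Hence $\rho=1$.

Start with blank memory and the line $a_*\square\#$. Until $\dagger$ appears, the generations are the successive configurations of the machine, each followed by $\square\#$. Afterwards, each passage through the line removes three jobs and adds at most two, until the line is empty. Thus $\sigma_1<\infty$ exactly when the machine halts.
\end{proof}

\subsection{Two servers and two classes}

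Take two servers, classes $+1$ and $-1$, and exponential service times of rate $1/2$. While classes $i$ and $j$ are in service, let class $k$ arrive at rate
\begin{equation}\label{eq:ex}
\frac{\alpha+\epsilon ij}{2}\Bigl(1+\theta k\,\frac{i+j}2\Bigr),\qquad\alpha>|\epsilon|,\quad0<\theta<1.
\end{equation}
When a server is idle, let each class arrive at rate $1$. Here $\theta$ measures how closely arrivals resemble the jobs in service, and $\epsilon$ measures the interaction between those jobs. Define, for $0<z<1$,
\[
\Phi(z)=\sum_{n\ge0}\frac{6z^n}{(n+1)(n+2)(n+3)},\qquad\beta_*(z)=\frac{z\Phi'(z)}{\Phi(z)}.
\]

\begin{theorem}\label{thm:ex}
Fix $\theta\in(0,1)$ and $\beta\ne\beta_*(\theta^2)$, and put $\alpha=1-\beta\epsilon$ in \eqref{eq:ex}. For all sufficiently small $\epsilon\ne0$, the number $\rho-1$ has the sign of $\epsilon(\beta_*(\theta^2)-\beta)$. The set of $(\alpha,\epsilon,\theta)$ for which the queue is positive recurrent is not semialgebraic.
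\end{theorem}

Let $P_\epsilon$ be the mean offspring operator for $\alpha=1-\beta\epsilon$, with $h_0$ the empty facility. Write $f\equiv g$ when $[f-g]=0$. For $d\ge0$ put $\chi_d(w)=\sum_iw_iw_{i+d}$, so that $\chi_0=\ell$, $|\chi_d|\le\ell$ and $D(\chi_d)\le d$. For an integer $a\ge2$, let $\psi_a\in\cB$ be the mixture of the $\chi_d$ with $d$ geometric on $\{1,2,\dots\}$ with mean $a$. The proof of the theorem rests on the following calculation.

\begin{lemma}\label{lem:corr}
We have $[P_0^n\psi_2-\beta_*(\theta^2)\ell]\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $z=\theta^2$. When $\epsilon=0$, the timed moves of a run are arrivals or departures according to fair coin tosses, and each departure frees a uniformly chosen server. We may let each arrival choose a server uniformly and call the job there its parent. Its class is then the parent's class multiplied by an independent sign of mean $\theta$. The genealogy does not depend on the classes.

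Extend the moves and server choices to a two-sided i.i.d.\ sequence. For an arrival and the $d$th arrival after it, let $d'$ be the distance between their parents in the input. There is one arrival per admitted job on average. For fixed $d$, the mean number of pairs affected by the two ends of a finite run is bounded. Hence
\[
P_0\chi_0\equiv\chi_0,\qquad P_0\chi_d\equiv z\,\Exp\chi_{d'}\quad(d\ge1).
\]
Since $|\chi_d|\le\ell$, these relations extend to mixtures and can be iterated. Regard $d\mapsto d'$ as a Markov chain absorbed at $0$. Let $\nu\le\infty$ be its absorption time when the initial distance is geometric with mean $a$, and put $c_a=\Exp z^\nu\in[0,1]$. Then
\begin{equation}\label{eq:ca}
[P_0^n\psi_a-c_a\ell]\le2z^n.
\end{equation}

We now find the law of $d'$ for this geometric initial distance. The number $J$ of departures between the two arrivals satisfies
\[
\Exp y^J=\Exp(2-y)^{-d}=\frac1{1+a(1-y)}.
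\]
If job $i$ was the last admitted before the first arrival, the parents are $i-I$ and $i+J-I'$. Here $I$ and $I'$ are geometric on $\{0,1,\dots\}$ with mean $1$, and each is independent of $J$.

The event $\{I'\ge J\}$ has probability $\Exp2^{-J}=2/(a+2)$. Given this event, the parents are independent uniform choices among the two jobs in service at the first arrival. So $d'=0$ with probability $1/2$, and otherwise $d'$ is geometric on $\{1,2,\dots\}$ with mean $2$.

Given $\{I'<J\}$, the difference $J-I'$ is geometric on $\{1,2,\dots\}$ with mean $a+1$ and is independent of $I$. Then $d'=J-I'+I$ has generating function
\[
\frac{y}{(1+a(1-y))(2-y)}=\frac1{a-1}\Bigl(\frac{ay}{1+a(1-y)}-\frac y{2-y}\Bigr).
\]
Combining the two cases gives
\[
P_0\psi_a\equiv\frac z{a+2}\Bigl(\ell+\frac{a^2\psi_{a+1}-\psi_2}{a-1}\Bigr).
\]
By \eqref{eq:ca}, it follows that
\[
c_a=\frac z{a+2}\Bigl(1+\frac{a^2c_{a+1}-c_2}{a-1}\Bigr).
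\]
Multiply by $6(a-1)z^{a-2}/(a(a+1))$ and sum over $a\ge2$. The terms in $c_3,c_4,\dots$ cancel, leaving
\[
c_2=\sum_{a\ge2}\frac{6z^{a-1}(a-1-c_2)}{a(a+1)(a+2)}=z\Phi'(z)-c_2(\Phi(z)-1).
\]
Hence $c_2=\beta_*(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Write $\beta_*=\beta_*(\theta^2)$. Every step of a run except the first has mean duration $1$. In step $i$, the companion of job $i$ is job $i-d$ with probability $2^{-d}$, for $1\le d<i-1$. Therefore
\[
P_\epsilon\ell\equiv\ell+\epsilon(\psi_2-\beta\ell).
\]
Put $g=\sum_{k<n}P_0^k\psi_2$ and $f=\ell+\epsilon g$. Since $P_0g-g=P_0^n\psi_2-\psi_2$,
\[
P_\epsilon f-f\equiv\epsilon\bigl\{(\beta_*-\beta)\ell+(P_0^n\psi_2-\beta_*\ell)+(P_\epsilon g-P_0g)\bigr\}.
\]
By Lemma~\ref{lem:corr}, we can fix $n$ so that $[P_0^n\psi_2-\beta_*\ell]\le|\beta_*-\beta|/4$. As $\epsilon\to0$, the function $P_\epsilon g-P_0g$ tends to zero pointwise, and $D(P_\epsilon g-P_0g)$ stays bounded by \eqref{eq:DF}. So \eqref{eq:block} gives $[P_\epsilon g-P_0g]\le|\beta_*-\beta|/4$ for small $\epsilon$. For small $\epsilon$ we also have $\ell/2-C\le f\le2\ell+C$.

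Put $\eta=|\epsilon(\beta_*-\beta)|/4$, which we may take to be less than $1$. If $\epsilon(\beta_*-\beta)>0$, these bounds give $P_\epsilon f\ge(1+\eta)f-C$. Iteration yields $r_k\ge(1+\eta)^k/4$, so $\rho>1$. If $\epsilon(\beta_*-\beta)<0$, they give $P_\epsilon f\le(1-\eta)f+C$. Then $r_k\le4(1-\eta)^k$, so $\rho<1$.

Let $\mathcal S$ be the region of positive recurrence. By Corollary~\ref{cor:main},
\[
\beta_*(z)=\inf\{\beta:\ (1-\beta\epsilon,\epsilon,\sqrt z)\in\mathcal S\text{ for all sufficiently small }\epsilon>0\}.
\]
If $\mathcal S$ were semialgebraic, the Tarski--Seidenberg theorem would make $\beta_*$ and its derivative semialgebraic. A semialgebraic function that tends to infinity as $z\uparrow1$ is asymptotic to $C(1-z)^{-p}$ for some rational $p>0$, by its Puiseux expansion (see~\cite{BCR}). However, $\Phi(1)=3/2$ and $\Phi'(1-)<\infty$, while $\Phi''(z)\sim6\log(1/(1-z))$. Hence
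\[
\beta_*'(z)\sim4\log\frac1{1-z}\qquad(z\uparrow1),
\]
which is a contradiction.
\end{proof}

\begin{remark}
A fluid approximation might treat the two jobs in service as independent samples from the line. The mean class $y$ would then become $\theta(\alpha+\epsilon)y/(\alpha+\epsilon y^2)$ in the next generation. For small $|\epsilon|$ the iterates tend to zero, so the predicted threshold is $\alpha=1$. Theorem~\ref{thm:ex} shows that this prediction fails in both directions. Take $0<\beta<\beta_*(\theta^2)$. For small $\epsilon>0$ the queue is transient although $\alpha<1$. For small $\epsilon<0$ it is positive recurrent although $\alpha>1$.
\end{remark}

\section{Conclusion}\label{sec7}

We have extended the spectral criterion of~\cite{EAH} to FCFS queues in which jobs produce arrivals jointly. For every finite-state facility satisfying (A1) and (A2), the condition $\rho<1$ characterizes draining in linear mean time, and $\rho>1$ characterizes the possibility of linear growth. For rational data the two cases can be told apart by an algorithm, although the stability region need not be semialgebraic.

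Three questions remain open. The first is the critical case. For the multiserver queue with positive rates, $\rho=1$ excludes both an exponential busy period moment and linear growth. We have not determined the recurrence class, nor shown that $\{\rho=1\}$ has empty interior. Proposition~\ref{prop:undec} uses deterministic feedback and does not settle this case. The second question concerns heavy-tailed service times, for which forgetting is no longer uniform. The third is whether $\rho_+$ can be approximated efficiently.

\end{document}
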